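# Importance Labeling in RKHS under Large Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing which inputs to label is known to speed up kernel regression when the label noise is small. In this paper, we ask what can be gained for a given kernel and input distribution when the noise is not small. We add the square roots of the ridge leverage scores to the labeling distribution, and show that the effective dimension in the variance of gradient descent is replaced by a smaller quantity, the *root dimension*. For Sobolev kernels and every compactly supported input distribution, the root dimension determines the label complexity of the RKHS ball up to constants, even among sequential schemes. The rate exponent improves on uniform labeling exactly when the distribution is multifractal in a precise sense. Heavy tails also give polynomial gains. For arbitrary bounded kernels, we characterize the minimax risk at constant noise by a convex program, which yields a nearly optimal scheme that does not know the input distribution.

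## 1 Introduction

In many regression problems, inputs are plentiful and labels are scarce. In *importance labeling*, the learner sees a pool of $N$ inputs and chooses $n$ of them to be labeled.

Murata and Suzuki (2021) studied this problem in a Reproducing Kernel Hilbert Space (RKHS). Their scheme, CRED, samples an input $x$ according to its contribution $\ell_\lambda(x)$ to the effective dimension $\mathcal N(\lambda)=\mathbb E\,\ell_\lambda(x)$. For smoothness $r$, eigenvalue decay $\alpha$ and noise variance $\sigma^2$, they obtained the error

$$\widetilde O\Big(n^{-2r\alpha}+(\sigma^2/n)^{\frac{2r}{2r+1/\alpha}}\Big).$$

The second term is the classical rate of uniform labeling. In their experiments, too, the advantage of CRED disappears at large noise.

This suggests that choosing the inputs is useless unless $\sigma^2\to0$. However, the lower bounds behind that view concern either uniform labeling or particular input distributions. A learner with a large pool faces one input distribution and can adapt to it. We therefore ask: *for a given kernel and input distribution, how much can the best labeling scheme gain at constant noise, and which scheme attains the gain?*

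For large classes of kernels, the answer is given by the root dimension

$$\mathcal D(\lambda)=\big(\mathbb E\sqrt{\ell_\lambda(x)}\big)^2\le\mathcal N(\lambda).$$

The gap can be polynomial. For Cauchy inputs and a Matérn kernel of Sobolev order $s>1$, the rate exponent rises from $2/3$ to $2s/(2s+1)$.

### Main Contributions

- We propose Root-CRED and prove that gradient descent on its labels has variance $\sigma^2(\mathcal D(\lambda)/n+\mathcal N(\lambda)/N)$ for every bounded kernel (Theorem 4.1). In an example, it polynomially outperforms CRED with any tuning and any estimator.
- We determine the minimax risk over all sequential schemes, up to constants, for every bounded kernel, input distribution and pool size, when $r\ge1/2$ and the noise is constant (Theorem 5.1). For $r=1/2$, one scheme nearly attains it without knowing the distribution (Theorem 7.1).
- We prove that Root-CRED is optimal for Sobolev kernels, and for kernels whose ridge smoother is stable in the supremum norm (Theorems 5.3 and 5.4).
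- For Sobolev kernels, we compute the rate exponent from the $L^q$-spectrum of the input distribution. This gives a necessary and sufficient condition for the exponent to improve (Theorem 6.1).

| Method | Generalization Error | Additional Assumptions |
|---|---|---|
| Uniform labeling, any estimator | $\Omega\big((\sigma^2/n)^{\frac{2r}{2r+1/\alpha}}\big)$ | None |
| CRED-GD (Murata and Suzuki, 2021) | $\widetilde O\big(n^{-2r\alpha}+(\sigma^2/n)^{\frac{2r}{2r+1/\alpha}}\big)$ | large $N$ |
| **Root-CRED-GD (this paper)** | $\widetilde O\big(n^{-2r\alpha}+(\sigma^2/n)^{\frac{2r}{2r+\beta}}\big)$ | large $N$ |
| **Any sequential scheme (this paper)** | $\Omega\big(n^{-2r\alpha}+(\sigma^2/n)^{\frac{2r}{2r+\beta}}\big)$ | stable ridge smoother |

*Table 1: Rates when the eigenvalues are of order $j^{-\alpha}$ and $\mathcal D(\lambda)\asymp\lambda^{-\beta}$. Always $\beta\le1/\alpha$. Section 2.2 compares the noise assumptions.*

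### Related Work

**Leverage Score Sampling.** The function $\ell_\lambda$ is the ridge leverage score (Alaoui and Mahoney, 2015; Bach, 2017). Designs based on leverage give optimal noiseless rates (Krieg, 2019) and bounds that track the noise level (Murata and Suzuki, 2021; Long et al., 2024). They also underlie active regression with arbitrary responses (Chen and Price, 2019; Gajjar et al., 2026). These guarantees are expressed through dimensions and eigenvalues. Our results show that eigenvalues do not determine the optimal rate.

**Optimal Design.** Square-root allocation goes back to Neyman (1934). For weighted least squares in a fixed dimension, root leverage minimizes the asymptotic variance (Wiens, 2000; Sugiyama, 2006; Ma et al., 2020). Goetz et al. (2018) use a related allocation for random trees. The square-root rule is thus not new. What we add is its effect on nonparametric rates and its optimality among all schemes and estimators. The connection between optimal design and $\ell_1$ minimization is due to Elfving (1952).

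**Minimax Theory.** With uniform inputs, active learning does not improve the rate over Hölder classes (Castro et al., 2005), although the design affects the constant (Efromovich, 2008). Pathak et al. (2024) characterize the minimax risk over ellipsoids for a given sampling law. Like theirs, our proof uses the duality between linear minimax and Bayes estimation (Pilz, 1986). We also optimize over sequential selection from a finite pool.

**Sobolev Spaces with General Measures.** Our dyadic partition is that of Birman and Solomyak (1967). Kesseböhmer and Niemann (2022) expressed the eigenvalue exponent, called $\gamma$ below, through the $L^q$-spectrum. To our knowledge, the second exponent $\beta$ and its statistical meaning are new.

## 2 Problem Settings and Assumptions

### 2.1 Kernel Regression with Importance Labeling

Let $(x_j,y_j)_{j=1}^N$ be i.i.d., with $x_j\sim\rho$ and $y_j=f_*(x_j)+\varepsilon_j$. A *scheme* sees all the inputs, reveals at most $n\le N$ labels, and outputs $\hat f\in L^2(\rho)$. Each choice may be random and may depend on the labels revealed so far. A scheme is *label-blind* if its choices ignore the labels. Selecting an index twice returns the same label.

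The minimax risk of the pair $(K,\rho)$ is

$$\mathcal R(n,N)=\inf_{\text{schemes}}\ \sup\ \mathbb E\|\hat f-f_*\|^2 .$$

The supremum is over the targets and noise laws allowed by Assumptions 2 and 3 below. Schemes in the infimum may know $\rho$, $r$ and $\sigma$. Uniform labeling corresponds to $\mathcal R(n,n)$.

**Notation.** We write $\|\cdot\|$ for the $L^2(\rho)$ norm and for operator norms. The kernel $K$ has a separable RKHS $H$, and $K_x=K(x,\cdot)$. Let $S:H\to L^2(\rho)$ be the embedding, $\Sigma=S^*S$ and $L=SS^*\ne0$. The positive eigenvalues of $L$ are $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenfunctions $e_j$. We put $\Sigma_N=\frac1N\sum_jK_{x_j}\otimes K_{x_j}$. A subscript $\lambda$ on a covariance operator adds $\lambda I$. Constants $c,C>0$ may change from line to line.

**Definition 2.1.** For $\lambda>0$, let

$$\ell_\lambda(x)=\|\Sigma_\lambda^{-1/2}K_x\|_H^2=\sup_{0\ne f\in H}\frac{f(x)^2}{\|f\|^2+\lambda\|f\|_H^2},$$

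$$\mathcal D(\lambda)=(\mathbb E\sqrt{\ell_\lambda})^2,\qquad \mathcal N(\lambda)=\mathbb E\,\ell_\lambda,\qquad \mathcal F(\lambda)=\operatorname{ess\,sup}\ell_\lambda .$$

### 2.2 Theoretical Assumptions

The following assumptions are in force throughout.

**Assumption 1 (Bounded kernel).** $K(x,x)\le\kappa^2$ for all $x$.

It implies $\mathcal D(\lambda)\le\mathcal N(\lambda)\le\mathcal F(\lambda)\le\kappa^2/\lambda$.

**Assumption 2 (Source condition).** $f_*=L^r\phi$ with $r\in(0,1]$ and $\|\phi\|\le1$.

The case $r=1/2$ is the unit ball of $H$. Other radii follow by rescaling the labels.

**Assumption 3 (Bounded conditional variance).** $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]\le\sigma^2$.

Murata and Suzuki bound the average variance and assume $|y|\le M$. This implies Assumption 3 with $\sigma=M$, so our assumption is no stronger at constant noise. When $\sigma\to0$, our pointwise bound on the variance is more restrictive than their bound on its average. Our lower bounds use Gaussian noise or no noise.

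## 3 Proposed Algorithm

**Behind Ideas.** Suppose that inputs are drawn from $q\,d\rho$ and their losses are weighted by $1/q$. The noise then contributes about $\frac{\sigma^2}{n}\mathbb E[\ell_\lambda/q]$ to the error. Uniform labeling ($q=1$) and leverage labeling ($q=\ell_\lambda/\mathcal N(\lambda)$) give the same value, $\mathbb E[\ell_\lambda/q]=\mathcal N(\lambda)$. By Cauchy–Schwarz, the minimum is $\mathcal D(\lambda)$, attained at their normalized geometric mean.

Leverage labeling is still needed to approximate the covariance and to control the approximation error. We therefore spend half of the labels on each purpose.

**Concrete Algorithm.** Algorithm 1 differs from CRED-GD in line 2, where square roots replace the uniform component.

> **Algorithm 1: Root-CRED-GD$(\lambda)$**
>
> 1. Set $\hat\ell_j=\|\Sigma_{N,\lambda}^{-1/2}K_{x_j}\|_H^2$ for $j\le N$.
> 2. Set $q_j=\dfrac{\hat\ell_j}{2\sum_k\hat\ell_k}+\dfrac{\hat\ell_j^{1/2}}{2\sum_k\hat\ell_k^{1/2}}$.
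> 3. Draw $j(1),\dots,j(n)$ independently from $q$ and reveal their labels.
> 4. Set $\hat\Sigma=\frac1n\sum_i\frac{K_{x_{j(i)}}\otimes K_{x_{j(i)}}}{Nq_{j(i)}}$ and $b=\frac1n\sum_i\frac{y_{j(i)}K_{x_{j(i)}}}{Nq_{j(i)}}$.
> 5. From $g_0=0$, iterate $g_t=g_{t-1}-\eta(\hat\Sigma g_{t-1}-b)$ with $\eta=1/(2\kappa^2)$.
> 6. Return $g_T$, where $T=\lceil1/(\eta\lambda)\rceil$.

*Remark (Computation).* If $\mathbf K$ is the Gram matrix of the pool, then $\hat\ell_j=N[\mathbf K(\mathbf K+N\lambda I)^{-1}]_{jj}$. The cost is the same as for CRED.

## 4 Generalization Error Analysis

The proofs for this section are in Appendix B.

**Theorem 4.1 (Generalization error of Root-CRED-GD).** *There is a universal constant $C$ with the following property. Let $0<\lambda\le\mu_1$ and $0<\delta\le1/2$, and suppose that*

$$n\ge C\mathcal N(\lambda)\log\frac{4\mathcal N(\lambda)}\delta,\qquad N\ge C\mathcal F(\lambda)\log\frac{4\mathcal F(\lambda)}\delta .$$

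*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[\|g_T-f_*\|^2\mid\mathcal E\big]\le C\Big(\lambda^{2r}+\frac{\sigma^2\mathcal D(\lambda)}n+\frac{\sigma^2\mathcal N(\lambda)}N\Big).$$

Projecting $g_T$ onto the $L^2(\rho)$ ball of radius $\kappa^{2r}$ shows that $\mathcal R(n,N)$ obeys the same bound plus $4\kappa^{4r}\delta$.

**Large Noise Acceleration.** Suppose that $\mu_j\asymp j^{-\alpha}$ with $\alpha>1$, and that $\mathcal D(\lambda)\asymp\lambda^{-\beta}$ for $\lambda\le1$. Define

$$\lambda_*=\Big(\frac{\sigma^2}n\Big)^{\frac1{2r+\beta}}+\Big(\frac{\sigma^2}N\Big)^{\frac1{2r+1/\alpha}}+n^{-\alpha}.\tag{1}$$

The error is then $\widetilde O(\lambda_*^{2r})$, provided $N=\widetilde\Omega(\mathcal F(\lambda_*))$. The classical noise term now involves the pool size $N$ in place of the label budget $n$.

**Size of the Gain.** Let $d\nu_\lambda=\ell_\lambda\,d\rho/\mathcal N(\lambda)$ be the leverage distribution. Then

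$$\frac{\mathcal D(\lambda)}{\mathcal N(\lambda)}=\Big(\int\sqrt{d\rho\,d\nu_\lambda}\Big)^2,$$

the squared Hellinger affinity. The gain is large exactly when $\nu_\lambda$ is nearly singular with respect to $\rho$.

*Remark (CRED itself).* The same proof applies to CRED, with $\mathcal D(\lambda)$ replaced by $\mathbb E\min\{\ell_\lambda,\mathcal N(\lambda)\}$. This quantity lies between $\mathcal D/2$ and $\sqrt{\mathcal D\mathcal N}$. So the uniform component, which Murata and Suzuki added for stability, already lets CRED beat its published rate when $\mathcal D\ll\mathcal N$. It does not give the full gain, as the next result shows.

**Proposition 4.2.** *Let $K(i,j)=\mathbf 1\{i=j\}$ on $\mathbb N$, $\rho(i)\propto i^{-2}$, $r=1/2$ and $\sigma=1$.*

1. *Uniform labeling has minimax risk $\Theta(n^{-2/3})$.*
2. *CRED with an infinite pool, that is, i.i.d. sampling from $(\rho+\nu_{\lambda_q})/2$, has worst-case risk $\Omega(n^{-6/7})$ for every $\lambda_q$ and every estimator.*
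3. *Root-CRED-GD has error $O(n^{-1}\log^2n)$ when $N\ge n^{3/2}$.*

## 5 Optimality among All Labeling Schemes

The proofs for this section are in Appendix C.

Every Hilbert–Schmidt operator $A$ on $L^2(\rho)$ can be written as $Af=\mathbb E[a(x)f(x)]$, where $a(x)\in L^2(\rho)$. We regard $a(x)$ as the influence of a label at $x$ on a linear estimator. Put

$$|A|_1=\mathbb E\|a(x)\|,\qquad |A|_2^2=\mathbb E\|a(x)\|^2,\qquad V(A)=\max\Big\{\frac{|A|_1^2}n,\frac{|A|_2^2}N\Big\}.$$

Thus $|A|_2$ is the Hilbert–Schmidt norm. Define

$$\Phi(n,N)=\inf_A\big\{\|(I-A)L^r\|^2+\sigma^2V(A)\big\}.$$

**Theorem 5.1 (Minimax risk of each instance).** *For $\sigma>0$ and $n\le N$, we have $\mathcal R(n,N)\ge\pi^{-2}\Phi(n,N)$. If $r\ge1/2$, label-blind schemes give*

$$\mathcal R(n,N)\le3(1+\kappa^{4r}/\sigma^2)\,\Phi(n,N).$$

In particular, for $r\ge1/2$ and constant noise, sequential use of the labels gains at most a constant factor.

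**Corollary 5.2.** *If $k=\#\{j:\mu_j\ge\lambda\}$, then*

$$\mathcal R(n,N)\ge\frac1{8\pi^2}\min\Big\{\lambda^{2r},\ \sigma^2\max\Big(\frac{k^2}{n\mathcal F(\lambda)},\frac kN\Big)\Big\}.$$

Under polynomial decay we have $k\asymp\mathcal N(\lambda)$. The condition $\mathcal N\ll\mathcal F$ studied by Murata and Suzuki is therefore necessary for improving the noise term. Section 6 shows that it is not sufficient.

We now give two classes of kernels for which the root dimension is the right quantity.

**Assumption 4 (Sobolev kernel and regular tails).** The input space is $\mathbb R^d$, and $H=H^s(\mathbb R^d)$ with equivalent norms, where $s>d/2$. The masses $\rho_i$ of the unit lattice cubes satisfy

$$\sum_{i:\rho_i<\lambda}\rho_i\le C_0\,\lambda\,\#\{i:\rho_i\ge\lambda\}\qquad\text{for }0<\lambda\le\max_i\rho_i .$$

Matérn kernels satisfy the first condition. The second holds for every compactly supported $\rho$, however singular. It also holds for densities of order $(1+|x|)^{-b}$ with $b>d$.

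**Theorem 5.3 (Sobolev kernels).** *Suppose that Assumption 4 holds and $r\le1/2$. There is $c>0$, depending only on $K$ and $C_0$, with the following property. If $\lambda\le\max_i\rho_i$ and $\mathcal R(n,N)\le c\lambda^{2r}$, then*

$$n\ge c\max\Big\{\frac{\sigma^2\mathcal D(\lambda)}{\lambda^{2r}},\ \frac{\mathcal N(\lambda)}{\log(e/\lambda)}\Big\},\qquad N\ge\frac{c\,\sigma^2\mathcal N(\lambda)}{\lambda^{2r}\log(e/\lambda)}.$$

This matches the label requirement of Theorem 4.1 at every noise level, up to logarithms in the noiseless term only.

For example, let $\rho$ have compact support, let $r=1/2$, and fix $\sigma>0$. Then $\mathcal N(\lambda)=O(\lambda^{-d/2s})$ by Lemma C.1, so the noiseless term is negligible. Also, $\mathcal D(\lambda)$ changes by at most a constant factor when $\lambda$ does. Hence, with a large pool, risk $\epsilon\to0$ takes

$$\Theta\big(\sigma^2\mathcal D(\epsilon)/\epsilon\big)\ \text{labels}.$$

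**Theorem 5.4 (Stable ridge smoothers).** *Under the conditions stated before (1), suppose that $\sigma\le1$ and*

$$\Lambda=\sup_{\lambda>0}\|L(L+\lambda I)^{-1}\|_{L^\infty(\rho)\to L^\infty(\rho)}<\infty .$$

*Then $\mathcal R(n,N)\ge c\lambda_*^{2r}$ for every $r\in(0,1]$, where $c$ does not depend on $n$, $N$ or $\sigma$.*

*Example.* Suppose that $\min(f,1)\in H$ and $\|\min(f,1)\|_H\le\|f\|_H$ for all $f\in H$. This holds for the Laplace kernel on the line, the Brownian kernel and regularized graph Laplacian kernels. Then $\Lambda\le1$ for every $\rho$. Indeed, $L(L+\lambda I)^{-1}g$ is the unique minimizer of $\|f-g\|^2+\lambda\|f\|_H^2$, and truncating $f$ at $1$ does not increase this objective when $g\le1$.

## 6 Condition for $\mathcal D(\lambda)\ll\mathcal N(\lambda)$

Let $\mathcal Q_k$ be the set of half-open dyadic cubes of side $2^{-k}$. The $L^q$-spectrum of $\rho$ is

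$$\tau(q)=\limsup_{k\to\infty}\frac1k\log_2\sum_{Q\in\mathcal Q_k}\rho(Q)^q,\qquad q>0.$$

It may be infinite. It is convex and nonincreasing, and $\tau(1)=0$. With $\omega=2s-d$, set

$$\gamma=\inf\{t>0:\tau(t)<\omega t\},\qquad \beta=\inf\Big\{t>0:2\tau\Big(\frac{1+t}2\Big)<\omega t\Big\}.$$

**Theorem 6.1.** *Under Assumption 4,*

$$\limsup_{\lambda\to0}\frac{\log\mathcal N(\lambda)}{\log(1/\lambda)}=\gamma,\qquad\limsup_{\lambda\to0}\frac{\log\mathcal D(\lambda)}{\log(1/\lambda)}=\beta .$$

*For $r=1/2$, fixed $\sigma>0$ and $p\ge1$,*

$$\liminf_{n\to\infty}\frac{-\log\mathcal R(n,\lceil n^p\rceil)}{\log n}=\min\Big\{\frac1{1+\beta},\frac p{1+\gamma}\Big\}.$$

*If $\rho$ has compact support, then $\beta<\gamma$ if and only if $\tau$ is not affine on $(\gamma,1]$.*

The proof is in Appendix D. Uniform labeling has exponent $1/(1+\gamma)$. For compact support, importance labeling improves this exponent exactly when the Rényi dimensions $\tau(q)/(1-q)$ are not constant on $(\gamma,1)$.

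While $p\le(1+\gamma)/(1+\beta)$, a well-chosen set of $n$ labels gives the same exponent as labeling the entire pool of size $n^p$.

*Example (Heavy tails).* Let the density be of order $(1+|x|)^{-b}$. Then $\tau(q)=d(1-q)$ for $q>d/b$, and $\tau(q)=\infty$ otherwise. Hence

$$\gamma=\max\Big\{\frac d{2s},\frac db\Big\},\qquad\beta=\max\Big\{\frac d{2s},\frac{2d}b-1\Big\}.$$

The exponent improves exactly when $b<2s$. The case $d=1$, $b=2$ is the Cauchy example of Section 1.

*Example (Biased digits).* Let $x\in[0,1]$ have independent Bernoulli$(\vartheta)$ binary digits, with $0<\vartheta<1$. Then $\tau(q)=\log_2(\vartheta^q+(1-\vartheta)^q)$. This is strictly convex unless $\vartheta=1/2$. The uniform distribution is thus the only member of this family for which the exponent does not improve.

*Example (No gain).* Take the Laplace kernel and the density $2x$ on $[0,1]$. Then $\tau(q)=1-q$, so $\beta=\gamma=1/2$. However, a bump of width $\lambda^{1/3}$ at the origin gives $\mathcal F(\lambda)\ge c\lambda^{-2/3}\gg\mathcal N(\lambda)$.

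## 7 Extension to General Kernels

For some kernels, labels in one region predict the target very accurately elsewhere. The minimax risk can then be smaller than the root dimension suggests.

*Example.* Let the input space be $\{\pm1\}^{\mathbb N}\cup\mathbb N$, and let $\alpha>2$. Put half of the mass uniformly on the cube, and the rest on $\mathbb N$ with $\rho(i)\propto i^{-\alpha}$. Define $z_j(x)=j^{-\alpha/2}x_j$ on the cube and $z_j(i)=\mathbf 1\{i=j\}$ on $\mathbb N$, and let $K(x,x')=\sum_jz_j(x)z_j(x')$.

Here $\mu_j\asymp j^{-\alpha}$, and $\ell_\lambda\asymp\mathcal N(\lambda)$ on the cube. So $\mathcal D\asymp\mathcal N$. On the other hand, the operator $Af=\sum_{i\le m}f(i)z_i$ satisfies

$$\|(I-A)L^{1/2}\|^2=O(m^{-\alpha}),\qquad|A|_1=\sum_{i\le m}\sqrt{\mu_i}=O(1),\qquad|A|_2^2=O(m).$$

For $r=1/2$ and $\sigma=1$, Theorem 5.1 gives $\mathcal R(n,N)=O(1/n)$ once $N\ge n^{1+1/\alpha}$.

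To cover such cases, we solve the program of Theorem 5.1 on the pool. Write $\|g\|_N^2=\frac1N\sum_jg(x_j)^2$.

> **Algorithm 2: Labeling by influence**
>
> 1. Over $a_1,\dots,a_N\in\operatorname{span}\{K_{x_j}\}$, minimize the convex function
> $$\hat J(a)=\sup_{\|f\|_H\le1}\Big\|f-\frac1N\sum_ja_jf(x_j)\Big\|_N^2+\frac{\sigma^2+\kappa^2}{N^2}\Big[\frac1n\Big(\sum_j\|a_j\|_N\Big)^2+\sum_j\|a_j\|_N^2\Big].$$
> 2. Draw $j(1),\dots,j(n)$ independently with $q_j\propto\|a_j\|_N$ and reveal their labels.
> 3. Set $\tilde f=\frac1n\sum_i\frac{y_{j(i)}a_{j(i)}}{Nq_{j(i)}}$, or $\tilde f=0$ if all $a_j$ vanish.
> 4. Return a point $\hat f$ of the unit ball of $H$ that is nearest to $\tilde f$ in $\|\cdot\|_N$.

**Theorem 7.1.** *Let $r=1/2$ and $\sigma>0$. For every bounded kernel and every $\rho$, Algorithm 2 satisfies*

$$\mathbb E\|\hat f-f_*\|^2\le C\Big(1+\frac{\kappa^2}{\sigma^2}\Big)\mathcal R(n,N)+\frac{C\kappa^2\log(2N)}N,$$

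*where $C$ is universal.*

The proof is in Appendix E. For a fixed instance, Corollary 5.2 gives $\mathcal R(n,N)=\Omega(1/n)$. The last term is therefore absorbed once $N\ge n\log n$.

## Conclusion and Future Work

We showed that importance labeling can improve the rate of kernel regression at constant noise. For Sobolev kernels and stable ridge smoothers, the improvement is measured by the root dimension, and a small change to CRED attains it. For general kernels, it is given by a convex program.

Two cases remain open. Theorem 5.3 assumes $r\le1/2$, and we do not know whether it extends to smoother targets for every input distribution. Theorem 5.1 is two-sided only for $r\ge1/2$ and noise bounded away from zero. Our results are theoretical, and an empirical comparison is left for future work.

## References

- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
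- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NeurIPS*, 2005.
- X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- S. Efromovich. Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.*, 2008.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
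- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- J. Goetz, A. Tewari and P. Zimmerman. Active learning for non-parametric regression using purely random trees. *NeurIPS*, 2018.
- M. Kesseböhmer and A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. *J. Funct. Anal.*, 2022.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
- J. Long, X. Peng and L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.
- P. Ma, X. Zhang, X. Xing, J. Ma and M. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *AISTATS*, 2020.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
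- T. Murata and T. Suzuki. Gradient descent in RKHS with importance labeling. *AISTATS*, 2021. arXiv:2006.10925.
- J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 1934.
- E. Novak. Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity*, 1992.
- R. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.
- R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
- J. Pilz. Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference*, 1986.
- M. Sugiyama. Active learning in approximately linear regression based on conditional expectation of generalization error. *JMLR*, 2006.
- D. Wiens. Robust weights and designs for biased regression models: least squares and generalized M-estimation. *J. Statist. Plann. Inference*, 2000.

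## Appendix A: Auxiliary Results

**Lemma A.1 (Oliveira, 2010; Minsker, 2017).** *Let $z_1,\dots,z_m$ be i.i.d. in a separable Hilbert space. Suppose that $\|z_i\|^2\le B$ almost surely, with $B\ge1/2$, and that $\|\mathbb Ez_i\otimes z_i\|\le1$. If $m\ge CB\log(4B/\delta)$ for a universal $C$, then with probability at least $1-\delta$,*

$$\Big\|\frac1m\sum_iz_i\otimes z_i-\mathbb Ez_1\otimes z_1\Big\|\le\frac12 .$$

The next lemma is the van Trees inequality (Gill and Levit, 1995) applied to sequential labeling.

**Lemma A.2.** *Let $\psi=(\psi_1,\dots,\psi_m)$ be linearly independent in $L^2(\rho)$. Suppose that $\theta^\top\psi$ satisfies Assumption 2 for every $\theta\in[-1,1]^m$. For every scheme, there is a function $w$ with $0\le w\le N$ and $\mathbb Ew\le n$ such that the worst-case risk is at least*

$$\pi^{-2}\operatorname{Tr}\big[G(I+G_w/\sigma^2)^{-1}\big],\qquad G=\mathbb E[\psi\psi^\top],\quad G_w=\mathbb E[w\psi\psi^\top].$$

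*For $n$ independent inputs from a law $\nu\ll\rho$, the bound holds with $w=n\,d\nu/d\rho$.*

*Proof.* Take $N(0,\sigma^2)$ noise and the prior density $\prod_k\cos^2(\pi\theta_k/2)$, whose Fisher information is $\pi^2I$. We may assume that the scheme has finite risk and reveals $n$ distinct indices $j_1,\dots,j_n$. After projection, we may also assume $\hat f=\hat\theta^\top\psi$.

The measure $U\mapsto\mathbb E\sum_t\mathbf 1\{x_{j_t}\in U\}$ has total mass $n$ and is at most $N\rho$. Let $w$ be its density with respect to $\rho$.

Condition on the pool inputs and the random seed. The joint density of $\theta$ and the revealed labels is then the prior times a product of Gaussian densities. Its score in $\theta$ is

$$Z=(\text{prior score})+\sigma^{-2}\sum_t\varepsilon_{j_t}\psi(x_{j_t}).$$

Given $\theta$, the sum is a martingale. Hence $\mathbb EZZ^\top=\pi^2I+G_w/\sigma^2$. The prior vanishes on the boundary of the cube, so integration by parts gives $\mathbb E(\hat\theta-\theta)Z^\top=I$. By the matrix Cauchy–Schwarz inequality,

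$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\pi^2I+G_w/\sigma^2)^{-1}\succeq\pi^{-2}(I+G_w/\sigma^2)^{-1}.$$

Taking the trace against $G$ proves the claim. The same argument applies to independent inputs from $\nu$. ∎

## Appendix B: Proof of Upper Bounds

### Proof of Theorem 4.1

We omit the argument $\lambda$ from $\ell,\mathcal D,\mathcal N,\mathcal F$. Since $\lambda\le\mu_1$, we have $\mathcal F\ge\mathcal N\ge1/2$.

*The event.* Let $\mathcal E_1$ be the event that

$$\tfrac12\Sigma_\lambda\preceq\Sigma_{N,\lambda}\preceq\tfrac32\Sigma_\lambda,\qquad\tfrac12\mathcal N\le\tfrac1N\textstyle\sum_j\ell(x_j)\le2\mathcal N .$$

It has probability at least $1-\delta/2$, by Lemma A.1 for $z=\Sigma_\lambda^{-1/2}K_x$ and the scalar Chernoff bound. On $\mathcal E_1$ we have $\hat\ell_j\le2\ell(x_j)$ and $\hat{\mathcal N}:=\frac1N\sum_j\hat\ell_j\le4\mathcal N$.

Given such a pool, the vector $\Sigma_{N,\lambda}^{-1/2}K_{x_j}/\sqrt{Nq_j}$ has squared norm at most $2\hat{\mathcal N}$. By Lemma A.1, with conditional probability at least $1-\delta/2$,

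$$\tfrac12\Sigma_{N,\lambda}\preceq\hat\Sigma_\lambda\preceq\tfrac32\Sigma_{N,\lambda}.$$

Let $\mathcal E$ be the intersection of the two events. On $\mathcal E$ we have $\Sigma_\lambda\preceq4\hat\Sigma_\lambda$ and $\eta\|\hat\Sigma\|\le1$.

*Decomposition.* Let $f_\lambda=\Sigma_\lambda^{-1}S^*f_*$ and $\Delta=f_*-f_\lambda=\lambda(L+\lambda I)^{-1}f_*$. Then $\|\Delta\|\le\lambda^r$. With $\varphi(t)=\eta\sum_{k<T}(1-\eta t)^k$ and $\xi=b-\hat\Sigma f_\lambda$,

$$g_T-f_\lambda=\varphi(\hat\Sigma)\xi-(I-\eta\hat\Sigma)^Tf_\lambda .$$

Put $u=\max(r-1/2,0)\le1/2$. For $0\le t\le1/\eta$,

$$(t+\lambda)\varphi(t)\le3,\qquad(t+\lambda)^{1/2+u}(1-\eta t)^T\le\lambda^{1/2+u}.$$

Moreover,

$$\|\Sigma_\lambda^{-u}f_\lambda\|_H=\|(L+\lambda I)^{-1-u}L^{1/2+r}\phi\|\le\lambda^{r-1/2-u}.$$

On $\mathcal E$, operator monotonicity gives $\|\hat\Sigma_\lambda^{-u}\Sigma_\lambda^u\|\le2$, and $\|g\|\le2\|\hat\Sigma_\lambda^{1/2}g\|_H$ for all $g\in H$. Therefore, on $\mathcal E$,

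$$\|g_T-f_*\|\le5\lambda^r+6\sqrt2\,\|\Sigma_{N,\lambda}^{-1/2}\xi\|_H .\tag{2}$$

*Variance.* Given the pool and all its labels, $\xi$ is an average of $n$ i.i.d. terms. Their mean is $\bar\xi=\frac1N\sum_j(\Delta(x_j)+\varepsilon_j)K_{x_j}$. The conditional second moment of $\Sigma_{N,\lambda}^{-1/2}\xi$ is thus at most

$$\|\Sigma_{N,\lambda}^{-1/2}\bar\xi\|_H^2+\frac1n\sum_j\frac{\hat\ell_j(\Delta(x_j)+\varepsilon_j)^2}{N^2q_j}.\tag{3}$$

On $\mathcal E_1$, the first term is at most $2\|\Sigma_\lambda^{-1/2}\bar\xi\|_H^2$. The expectation of this bound is at most

$$2\|\Delta\|^2+\frac2N\big(\mathcal F\|\Delta\|^2+\sigma^2\mathcal N\big).$$

For the second term, first average over the noise. Then use the leverage half of $q_j$ for $\Delta^2$, and the square-root half for $\sigma^2$. This gives the bound

$$\frac{2\hat{\mathcal N}}n\cdot\frac1N\sum_j\Delta(x_j)^2+\frac{2\sigma^2}n\Big(\frac1N\sum_j\hat\ell_j^{1/2}\Big)^2 .$$

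Its expectation on $\mathcal E_1$ is at most $8\mathcal N\lambda^{2r}/n+4\sigma^2(\mathcal D+\mathcal N/N)/n$.

Insert these bounds into (2). The theorem follows from $n\ge\mathcal N$, $N\ge\mathcal F$ and $P(\mathcal E)\ge1/2$. ∎

For CRED, $q_j\ge\frac1{2N}\max\{\hat\ell_j/\hat{\mathcal N},1\}$. Only the noise part of the second term of (3) changes, and it becomes $\frac{2\sigma^2}{nN}\sum_j\min\{\hat\ell_j,\hat{\mathcal N}\}$. This gives the bound in the remark of Section 4. The two comparisons in that remark follow from

$$\min\{\ell,\mathcal N\}\le\sqrt{\ell\mathcal N},\qquad\mathcal D\mathcal N\le\mathbb E\min\{\ell,\mathcal N\}\cdot\mathbb E\max\{\ell,\mathcal N\}.$$

### Proof of Proposition 4.2

Here $\ell_\lambda(i)=1/(\rho(i)+\lambda)$. So $\mathcal N(\lambda)\asymp\lambda^{-1/2}$ and $\mathcal D(\lambda)\asymp\log^2(e/\lambda)$ for $\lambda\le1$. Theorem 4.1 with $\delta=1/n$ gives the upper bounds in parts 1 and 3, with $\lambda=n^{-2/3}$ and $\lambda=1/n$ respectively.

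For the lower bounds, apply Lemma A.2 with $\psi_i=m^{-1/2}\mathbf 1_{\{i\}}$ for $m<i\le2m$. Sampling from $\nu$ has risk at least

$$\frac{c}{m\big(m+n\max_{m<i\le2m}\nu(i)\big)}.$$

For $\nu=\rho$, take $m\asymp n^{1/3}$.

For CRED, put $k=\max\{1,\lambda_q^{-1/2}\}$. Then $\nu(i)\le C(i^{-2}+\min\{1/k,k/i^2\})$. Take $m\asymp n^{1/7}$ if $k\ge n^{2/7}$, and $m\asymp n^{3/7}$ otherwise. In both cases the bound is at least $cn^{-6/7}$. ∎

## Appendix C: Proof of Optimality Results

### Proof of Theorem 5.1

*Lower bound.* Let $\mathcal O$ be the set of positive operators $\Omega$ on $\overline{\operatorname{ran}}\,L$ with $\operatorname{Tr}\Omega\le1$. Define

$$J(A,\Omega)=\operatorname{Tr}\big[\Omega L^r(I-A)^*(I-A)L^r\big]+\sigma^2V(A).$$

First let $\Omega=\sum_{k\le m}t_k\,v_k\otimes v_k$, with $t_k>0$ and orthonormal $v_k$. The functions $\psi_k=\sqrt{t_k}L^rv_k$ satisfy the hypothesis of Lemma A.2. Fix a scheme, and take the function $w$ from that lemma.

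Let $\Psi\theta=\theta^\top\psi$ and $\Gamma=(I+G_w/\sigma^2)^{-1}$. Define $A$ by $a(x)=\sigma^{-2}w(x)\Psi\Gamma\psi(x)$. Then $(I-A)\Psi=\Psi\Gamma$. With the convention $0/0=0$,

$$\|(I-A)\Psi\|_{\rm HS}^2+\sigma^2\,\mathbb E\frac{\|a\|^2}w=\operatorname{Tr}\big[\Gamma G\Gamma(I+G_w/\sigma^2)\big]=\operatorname{Tr}[G\Gamma].$$

Cauchy–Schwarz and $\mathbb Ew\le n$ give $\mathbb E[\|a\|^2/w]\ge|A|_1^2/n$. The bound $w\le N$ gives $\mathbb E[\|a\|^2/w]\ge|A|_2^2/N$. Consequently,

$$\pi^2\mathcal R(n,N)\ge\inf_AJ(A,\Omega).\tag{4}$$

By comparison with $A=0$, the infimum may be restricted to $\sigma^2V(A)\le\mu_1^{2r}$. On this set, $\|A\|\le|A|_2$ is bounded. The right side of (4) is therefore continuous in the trace norm, and (4) extends to all $\Omega\in\mathcal O$.

The set $\mathcal O$ is convex and weak-∗ compact. The function $J$ is convex in $A$ and affine in $\Omega$. It is weak-∗ continuous in $\Omega$ because $L^r$ is compact. Under these conditions, the minimax theorem of Fan (1953) gives

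$$\sup_\Omega\inf_AJ=\inf_A\sup_\Omega J=\Phi(n,N).$$

*Upper bound.* For $r\ge1/2$ we have $|f_*|\le\kappa^{2r}$ almost surely. Fix $A$, and form $n$ disjoint blocks of $B=\lfloor N/n\rfloor\ge N/(2n)$ pool points. In each block, label one index $j^*$, chosen with probability proportional to $\|a(x_j)\|$. Set

$$Y=\Big(\frac1B\sum_{j\in\text{block}}\|a(x_j)\|\Big)\frac{a(x_{j^*})}{\|a(x_{j^*})\|}\,y_{j^*},$$

with $Y=0$ if $a$ vanishes on the block. Then $\mathbb EY=Af_*$, and

$$\mathbb E\|Y\|^2\le(\sigma^2+\kappa^{4r})\big(|A|_1^2+|A|_2^2/B\big).$$

The average of the $n$ independent copies has risk at most $\|(I-A)L^r\|^2+3(\sigma^2+\kappa^{4r})V(A)$. ∎

### Proof of Corollary 5.2

If $\|(I-A)L^r\|>\lambda^r/2$, the objective in $\Phi$ exceeds $\lambda^{2r}/4$.

Otherwise, $\langle Ae_j,e_j\rangle\ge1/2$ for $j\le k$, so $|A|_2^2\ge k/4$. Since $\sum_{j\le k}e_j(x)^2\le2\ell_\lambda(x)$ almost surely, we also have

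$$\frac k2\le\mathbb E\Big\langle a(x),\sum_{j\le k}e_j(x)e_j\Big\rangle\le|A|_1\sqrt{2\mathcal F(\lambda)} .$$

Now apply Theorem 5.1. ∎

### Proof of Theorem 5.3

Let $\omega=2s-d$. For a dyadic cube $Q$ of side $h_Q\le1$, put $m_Q=\lambda h_Q^{-\omega}$. Call $Q$ *heavy* if $\rho(Q)\ge m_Q$, and *light* otherwise. There are finitely many heavy cubes, and they occupy $O(\log(e/\lambda))$ levels. Let

$$Z_\theta(\lambda)=\sum_{Q\text{ heavy}}m_Q^\theta .$$

Scan the heavy cubes in order of increasing side. Keep a cube if its concentric double $2Q$ is disjoint from the doubles of the cubes already kept. Let $\mathcal G$ be the resulting family.

For $Q\in\mathcal G$, rescale a fixed smooth bump to obtain $\psi_Q$ with $\mathbf 1_Q\le\psi_Q\le\mathbf 1_{2Q}$. Put $M_Q=\|\psi_Q\|^2\ge m_Q$. By scaling,

$$\lambda\|\psi_Q\|_H^2\le C\lambda h_Q^{-\omega}\le CM_Q .\tag{5}$$

**Lemma C.1.** *Under Assumption 4, for $\lambda\le\max_i\rho_i$,*

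$$\sqrt{\mathcal D(\lambda)}\asymp Z_{1/2}(\lambda)\asymp\sum_{Q\in\mathcal G}\sqrt{M_Q},$$

$$c|\mathcal G|\le\mathcal N(\lambda)\le CZ_0(\lambda)\le C\log(e/\lambda)\,|\mathcal G| .$$

*The constants depend only on $K$ and $C_0$. If $\rho$ has compact support, then $\mathcal N(\lambda)=O(\lambda^{-d/2s})$.*

*Proof. Step 1: a light cube carries bounded leverage.* Let $Q$ be light with $\rho(Q)>0$, and let $\|f\|^2+\lambda\|f\|_H^2\le1$.

By the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling, some polynomial $P$ of degree at most $\lceil s\rceil$ satisfies

$$\sup_Q|f-P|^2\le Ch_Q^\omega\|f\|_H^2\le C/m_Q\le C/\rho(Q).$$

It follows that $\int_QP^2d\rho\le C$.

Let $k_Q$ be the sum of squares of an orthonormal basis of these polynomials in $L^2(\rho|_Q)$. Then $P^2\le Ck_Q$ on the support of $\rho|_Q$, and $\int_Qk_Q\,d\rho\le C$. Taking the supremum over $f$ gives $\ell_\lambda\le C(k_Q+1/\rho(Q))$ almost everywhere on $Q$. Hence

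$$\int_Q\ell_\lambda\,d\rho\le C,\qquad\int_Q\sqrt{\ell_\lambda}\,d\rho\le C\sqrt{\rho(Q)}\le C\sqrt{m_Q}.$$

*Step 2: summation.* The heavy unit cubes are tiled by light children of heavy cubes. By Step 1, they contribute at most $CZ_0$ to $\mathcal N$ and at most $CZ_{1/2}$ to $\sqrt{\mathcal D}$.

On the light unit cubes, use $\ell_\lambda\le\kappa^2/\lambda$. If there are $k$ heavy unit cubes, Assumption 4 bounds the two contributions by $Ck\le CZ_0$ and $Ck\sqrt\lambda\le CZ_{1/2}$.

*Step 3: passing to $\mathcal G$.* For every heavy $Q$, the double $2Q$ meets $2Q'$ for some $Q'\in\mathcal G$ with $h_{Q'}\le h_Q$. A given $Q'$ arises in this way from at most $5^d$ cubes at each level. Thus $Z_0\le C\log(e/\lambda)|\mathcal G|$, and

$$Z_{1/2}\le5^d\sum_{k\ge0}2^{-k\omega/2}\sum_{Q'\in\mathcal G}\sqrt{m_{Q'}}\le C\sum_{Q'\in\mathcal G}\sqrt{M_{Q'}} .$$

*Step 4: the reverse inequalities.* By (5), $\ell_\lambda\ge c\psi_Q^2/M_Q$. Since $\psi_Q\ge\psi_Q^2$,

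$$\int_{2Q}\ell_\lambda\,d\rho\ge c,\qquad\int_{2Q}\sqrt{\ell_\lambda}\,d\rho\ge c\sqrt{M_Q}.$$

Sum these inequalities over the disjoint doubles.

Finally, for compact support, level $k$ contains at most $C\min\{2^{kd},2^{-k\omega}/\lambda\}$ heavy cubes. Summing over $k$ gives $Z_0=O(\lambda^{-d/2s})$. ∎

We now prove the theorem. The functions $u_Q=\psi_Q/\sqrt{M_Q}$, $Q\in\mathcal G$, are orthonormal. For $r\le1/2$, Hölder's inequality in the eigenbasis and (5) show that $u_Q=L^r\phi_Q$, where

$$\|\phi_Q\|\le\|u_Q\|^{1-2r}\|u_Q\|_H^{2r}\le C_1\lambda^{-r}.$$

Suppose that $\mathcal R(n,N)\le c\lambda^{2r}$, with $c$ small.

*The noise terms.* We may assume $\sigma>0$. By Theorem 5.1, some $A$ satisfies $\|(I-A)L^r\|\le\lambda^r/(2C_1)$ and $\sigma^2V(A)\le\lambda^{2r}$. For every $Q\in\mathcal G$,

$$\frac12\le\|Au_Q\|\le M_Q^{-1/2}\int_{2Q}\|a(x)\|\,d\rho(x).$$

The doubles are disjoint, so $|A|_1\ge\frac12\sum_{\mathcal G}\sqrt{M_Q}$. Also, $|A|_2^2\ge\sum_{\mathcal G}\|Au_Q\|^2\ge|\mathcal G|/4$. Lemma C.1 now gives both bounds that involve $\sigma$.

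*The noiseless term.* Take zero noise and $f_*=\pm\lambda^ru_Q/C_1$, with a uniform sign and a uniform $Q\in\mathcal G$.

Suppose that $n\le|\mathcal G|/2$. With probability at least $1/2$, the scheme run on the zero function labels no input in $2Q$. On this event, it behaves identically for both signs of $f_*$. Its risk is therefore at least $\lambda^{2r}/(2C_1^2)$, a contradiction. Hence $n>|\mathcal G|/2$, and Lemma C.1 completes the proof. ∎

### Proof of Theorem 5.4

Let $F_\lambda(t)=t/(t+\lambda)$ and $F=F_\lambda(L)$. The operator $F$ has a symmetric integral kernel whose rows have $L^1(\rho)$ norm at most $\Lambda$. By Fubini's theorem, $|AF|_1\le\Lambda|A|_1$. We also have $|UA|_1\le\|U\|\,|A|_1$ for bounded $U$, and $|F^{1/2}|_1=\sqrt{\mathcal D(\lambda)}$.

Apply these facts to the identity

$$F^2=AF^2+(I-A)L^r\,(L+\lambda I)^{-r}F^{3/2-r}\,F^{1/2}.$$

We obtain

$$|F^2|_1\le\Lambda^2|A|_1+\lambda^{-r}\|(I-A)L^r\|\sqrt{\mathcal D(\lambda)}.\tag{6}$$

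Next we bound the left side from below. For $B\ge1$, considering $t\ge\lambda/B$ and $t<\lambda/B$ separately shows that

$$F_\lambda(t)\le(B+1)^3F_\lambda(t)^4+\tfrac2BF_{\lambda/B}(t).$$

Since $\ell_\lambda=\sum_jF_\lambda(\mu_j)e_j^2$ almost surely,

$$\sqrt{\mathcal D(\lambda)}\le(B+1)^{3/2}|F^2|_1+\sqrt{2\mathcal D(\lambda/B)/B}.$$

Because $\beta\le1/\alpha<1$, a large constant $B$ makes the last term at most $\frac12\sqrt{\mathcal D(\lambda)}$ for all $\lambda\le1$. So $|F^2|_1\ge c\sqrt{\mathcal D(\lambda)}$.

By (6), every $A$ has either $\|(I-A)L^r\|\ge c\lambda^r$ or $|A|_1^2\ge c\mathcal D(\lambda)$. Theorem 5.1 gives

$$\mathcal R(n,N)\ge c\min\{\lambda^{2r},\sigma^2\mathcal D(\lambda)/n\},$$

which yields the first term of (1). Corollary 5.2 yields the second.

The third term is the known bound $\mathcal R(n,N)\ge\mu_{2n}^{2r}/2$ (Novak, 1992). To recall its proof, take zero noise, and draw $f_*$ uniformly from the sphere of radius $\mu_{2n}^r$ in $\operatorname{span}\{e_1,\dots,e_{2n}\}$. The labels reveal at most $n$ successively chosen orthogonal coordinates. By rotation invariance, the remaining component is conditionally symmetric and carries half of the squared norm in expectation. ∎

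## Appendix D: Proof of Theorem 6.1

*The exponents.* A cube $Q$ is heavy exactly when $\lambda\le\rho(Q)h_Q^\omega$. For $t>0$, integration term by term gives

$$\int_0^1\lambda^{t-1}Z_\theta(\lambda)\,d\lambda=\frac1{t+\theta}\sum_{k\ge0}2^{-k\omega t}\sum_{Q\in\mathcal Q_k}\rho(Q)^{t+\theta}.$$

The inner sums are either finite at all levels or infinite at all levels. The series converges if $\tau(t+\theta)<\omega t$ and diverges if $\tau(t+\theta)>\omega t$. Its threshold in $t$ is therefore $\gamma$ for $\theta=0$, and $\beta/2$ for $\theta=1/2$.

By Lemma C.1, the thresholds do not change when $Z_0$ and $Z_{1/2}$ are replaced by $\mathcal N$ and $\sqrt{\mathcal D}$. For a positive nonincreasing function $g$, the threshold of $\int_0^1\lambda^{t-1}g\,d\lambda$ equals $\limsup_{\lambda\to0}\log g(\lambda)/\log(1/\lambda)$. This proves the first claim.

*The rate.* Let $\zeta_*=\min\{1/(1+\beta),\,p/(1+\gamma)\}\le1$.

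For $0<\zeta<\zeta_*$, take $\lambda=n^{-\zeta}$ and $\delta=1/n$ in Theorem 4.1. Its conditions hold for large $n$, since $\mathcal N\le\mathcal F\le\kappa^2n^\zeta$. Both variance terms are $O(\lambda)$, so $\mathcal R(n,\lceil n^p\rceil)=O(n^{-\zeta})$.

For $\zeta>\zeta_*$, put $n=\lceil\lambda^{-1/\zeta}\rceil$ and $N=\lceil n^p\rceil$. By the first claim, one of the necessary conditions in Theorem 5.3 fails along a sequence $\lambda\to0$. Along this sequence, $\mathcal R(n,N)>c\lambda\ge cn^{-\zeta}$.

*The criterion.* For compact support, $\tau$ is finite and continuous on $(0,\infty)$.

If $\gamma=0$, then $\tau$ vanishes on $(0,1]$ and $\beta=0$. Otherwise $0<\gamma<1$ and $\tau(\gamma)=\omega\gamma$. By convexity,

$$2\tau\Big(\frac{1+\gamma}2\Big)\le\tau(\gamma)+\tau(1)=\omega\gamma,$$

with equality exactly when $\tau$ is affine on $[\gamma,1]$. The function $t\mapsto2\tau((1+t)/2)-\omega t$ is continuous and strictly decreasing. Hence $\beta<\gamma$ exactly when the inequality is strict. ∎

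## Appendix E: Proof of Theorem 7.1

*Reduction to $\hat J$.* Condition on the pool inputs. The error $\tilde f-f_*$ is the sum of three terms:

- the bias $\frac1N\sum_ja_jf_*(x_j)-f_*$;
- the noise $\frac1N\sum_ja_j\varepsilon_j$;
- the sampling error $\tilde f-\frac1N\sum_ja_jy_j$.

The cross terms have mean zero, and $\mathbb E[y_j^2\mid x_j]\le\sigma^2+\kappa^2$. Hence the conditional mean of $\|\tilde f-f_*\|_N^2$ is at most $\min\hat J$. Projection onto a convex set containing $f_*$ does not increase this error.

Let $\lambda_0=C\kappa^2\log(2N)/N$. The error is always at most $4\kappa^2$, so we may assume $\lambda_0\le\kappa^2$. By Lemma A.1, there is an event $\mathcal E$ of probability at least $1-1/N$ on which, for all $g\in H$,

$$\|g\|^2\le2\|g\|_N^2+\lambda_0\|g\|_H^2,\qquad\|g\|_N^2\le\tfrac32\|g\|^2+\tfrac12\lambda_0\|g\|_H^2 .\tag{7}$$

Since $\|\hat f-f_*\|_H\le2$,

$$\mathbb E\|\hat f-f_*\|^2\le2\,\mathbb E[\mathbf 1_{\mathcal E}\min\hat J]+4\lambda_0+4\kappa^2/N.$$

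*A feasible point.* Fix an operator $A$ with influence function $a$. Let $\Pi$ be the projection onto $\operatorname{span}\{e_j:\mu_j\ge\lambda_0\}$, regarded as a subspace of $H$. On this subspace, (7) gives $\|g\|_N^2\le2\|g\|^2$.

Take $a_j=\Pi a(x_j)$. Projecting these onto $\operatorname{span}\{K_{x_j}\}$ does not change their values on the pool, so they may be used in $\hat J$. For $\|f\|_H\le1$,

$$f-\frac1N\sum_ja_jf(x_j)=(f-\Pi f)+\Pi(I-A)f+\Pi Wf,$$

where

$$W=\mathbb E[a(x)\otimes K_x]-\frac1N\sum_ja(x_j)\otimes K_{x_j}.$$

On $\mathcal E$, the squared $\|\cdot\|_N$ norms of the three terms are at most $2\lambda_0$, $2\|(I-A)L^{1/2}\|^2$ and $2\|W\|_{\rm HS}^2$ respectively. By independence,

$$\mathbb E\|W\|_{\rm HS}^2\le\frac{\kappa^2|A|_2^2}N,\qquad\mathbb E\Big(\frac1N\sum_j\|a(x_j)\|\Big)^2\le|A|_1^2+\frac{|A|_2^2}N .$$

Consequently,

$$\mathbb E[\mathbf 1_{\mathcal E}\min\hat J]\le C\big(\lambda_0+\|(I-A)L^{1/2}\|^2+(\sigma^2+\kappa^2)V(A)\big).$$

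Take the infimum over $A$, and use $\Phi(n,N)\le\pi^2\mathcal R(n,N)$ from Theorem 5.1. ∎
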